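# Optimal One-Bit Matrix Completion for Every Link, in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-bit matrix completion asks for a low-rank matrix with entries in $[-\alpha,\alpha]$, given noisy binary observations of some entries. The upper and lower bounds of Davenport, Plan, van den Berg and Wootters (2014) agree for constant $\alpha$. As $\alpha$ grows they separate by an exponential factor, at least $e^{\alpha/2}$ in the logistic model. We close this gap. For every nondecreasing link, every $\alpha$ and every sample size, we determine the minimax error up to universal constants, under both a nuclear-norm constraint and a rank constraint. For large $\alpha$ in the logistic model, the required number of observations scales as $e^{\alpha}$, where the known guarantee asks for $e^{2\alpha}$. The optimal estimator reads each observation once and performs low-rank updates. It adapts an idea introduced for logistic bandits by Faury, Abeille, Jun and Calauzènes (2022): measure the sensitivity of the link locally, at the point the update is about to reach.

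## 1 INTRODUCTION

**One-Bit Matrix Completion.** Ratings, votes and survey answers are often binary. Davenport et al. (2014) model such an answer as a Bernoulli variable with mean $f(M_{ij})$, where $f$ is a known link and $M$ is an approximately low-rank matrix. They show that constrained maximum likelihood recovers $M$ at the optimal rate in the rank, the dimensions and the sample size.

**Limitations.** This optimality treats the entry bound $\alpha$ as a constant. Yet $\alpha$ is the signal-to-noise ratio of the problem, and it enters the bounds exponentially. Davenport et al. (2014, Section 3.4.1) point out that their logistic bounds differ as $e^{\alpha}$ differs from $e^{\alpha/2}$, and that the probit model has a similar gap. The discrepancy reappears in the max-norm theory of Cai and Zhou (2013). To our knowledge it has remained open.

**Main Contributions.** We give **(1)** a formula for the minimax error over the class of Davenport et al., valid up to universal constants for every nondecreasing link. No smoothness or log-concavity is needed. We give **(2)** the corresponding formula under an exact rank constraint. Both are attained by **(3)** a one-pass algorithm with quadratic cost per observation. A variant **(4)** handles arbitrary sampling distributions under a max-norm constraint. Table 1 shows the logistic case.

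| Class | Source | Mean squared error | Type |
|---|---|---|---|
| Nuclear norm | Davenport et al. (2014) | $\alpha e^{\alpha}\sqrt s$ | upper |
| Nuclear norm | Davenport et al. (2014) | $\min\{1,\alpha e^{3\alpha/8}\sqrt s\}$ | lower |
| Nuclear norm | this paper | $\min\{\alpha^2,\log^2(1+(\alpha^2e^{\alpha}s)^{1/4})\}$ | both |
| Rank $r$ | Klopp et al. (2015) | $e^{2\alpha}s\log d$ | upper |
| Rank $r$ | this paper | $\min\{\alpha^2,\log^2(1+(e^{\alpha}s)^{1/2})\}$ | both |

*Table 1: Logistic link, with $d=d_1+d_2$ and $s=rd/n$. Side conditions and secondary terms of earlier bounds are omitted. For small $s$ our rates equal $\alpha e^{\alpha/2}\sqrt s$ and $e^\alpha s$, up to constants.*

**Organization.** Section 2 sets up the problem and reviews earlier work. Section 3 presents the algorithm, the minimax rates and the main arguments. Section 4 drops uniform sampling. Complete proofs are in the appendix.

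## 2 PRELIMINARIES

### 2.1 The Learning Problem

**Setting.** The unknown matrix is $M\in\mathbb R^{d_1\times d_2}$. An observation is an entry $(i,j)$ together with a label $y\sim\text{Bernoulli}(f(M_{ij}))$. Labels are independent given the entries. We consider two standard designs.

- In the *i.i.d. design*, $n$ entries are drawn uniformly with replacement.
- In the *binomial design* of Davenport et al., each entry is observed once with probability $n/(d_1d_2)$, independently of the others.

**Assumption 1 (Bounded Entries, Monotone Link).** We have $\max_{i,j}|M_{ij}|\le\alpha$, and $f:[-\alpha,\alpha]\to[0,1]$ is nondecreasing. Both $\alpha>0$ and $f$ are known.

Among matrices with entries in $[-\alpha,\alpha]$, and for $r\ge1$, define
$$\mathcal K_{\rm nuc}=\{\|M\|_*\le\alpha\sqrt{rd_1d_2}\},\qquad \mathcal K_{\rm rank}=\{\operatorname{rank}M\le r\},\qquad \mathcal K_{\max}=\{\|M\|_{\max}\le\alpha\sqrt r\}.$$
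Here $\|\cdot\|_*$ is the nuclear norm. The max-norm $\|M\|_{\max}$ is the minimum, over factorizations $M=UV^\top$, of the largest row norm of $U$ times the largest row norm of $V$. Since $\|UV^\top\|_*\le\|U\|_F\|V\|_F$, we have $\mathcal K_{\max}\subset\mathcal K_{\rm nuc}$.

With $\|A\|^2=\|A\|_F^2/(d_1d_2)$, the minimax error is
$$\mathcal R(\mathcal K)=\inf_{\hat M}\sup_{M\in\mathcal K}\big(\mathbb E\|\hat M-M\|^2\big)^{1/2}.$$

**Link Resolution.** Let $\varphi(u)=\arcsin\sqrt{f(u)}$. The link enters our results only through
$$\rho(w)=\sup\big\{|u-v|:\ u,v\in[-\alpha,\alpha],\ |\varphi(u)-\varphi(v)|\le w\big\},\qquad w>0.$$
Informally, $\rho(w)$ is the largest gap that $1/w^2$ labels can fail to reveal. It is a Hellinger modulus in the sense of Donoho and Liu (1991).

**Additional Notations.** We write $d=d_1+d_2$ and $s=rd/n$. The constants $c,C$, and those hidden in $\asymp$, are universal. In particular they do not depend on $f$. For a distribution $\Pi$ on entries, $\|A\|_\Pi^2=\sum_{i,j}\Pi(i,j)A_{ij}^2$.

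The map $\operatorname{clip}$ is the projection onto $[-\alpha,\alpha]$, and we extend $f$ to $\mathbb R$ by $f(u)=f(\operatorname{clip}u)$. In a $d\times d$ matrix, row $i$ of $M$ has index $i$ and column $j$ has index $j'=d_1+j$. The diagonal matrix $D$ has $d_1$ entries $1/d_1$ followed by $d_2$ entries $1/d_2$.

### 2.2 Previous Work, Limitations and Remaining Challenges

**Approximately Low Rank.** For a differentiable link, let
$$L_\alpha=\sup_{|u|\le\alpha}\frac{f'(u)}{f(u)(1-f(u))},\qquad \beta_\alpha=\sup_{|u|\le\alpha}\frac{f(u)(1-f(u))}{f'(u)^2}.$$
On $\mathcal K_{\rm nuc}$, Davenport et al. (2014, Theorem 1) bound the squared error by $C\alpha L_\alpha\beta_\alpha\sqrt s$ with high probability, when $n\ge d\log(d_1d_2)$. Under side conditions, their Theorem 3 gives the lower bound $c\min\{1,\alpha\sqrt{\beta_{3\alpha/4}\,s}\}$. They note that $3/4$ can be replaced by any constant below one. Cai and Zhou (2013) obtain bounds of the same shape on $\mathcal K_{\max}$, allowing non-uniform sampling.

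**Exactly Low Rank.** Faster rates hold on $\mathcal K_{\rm rank}$ (Bhaskar and Javanmard, 2015; Klopp et al., 2015; Ni and Gu, 2016; Alaya and Klopp, 2019). These analyses pay the square of the inverse minimal curvature, which is $e^{2\alpha}$ for the logistic link. Hellinger bounds for tempered posteriors (Mai, 2024) pay its first power, with logarithmic factors and without a polynomial-time guarantee. Recent work on nonconvex methods (Cui and Xu, 2026) and empirical Bayes methods (Matsuda, 2026) pursues other questions.

**Challenges.** The logistic score is noisiest at the center of the link, while the log-loss is flattest in the tails. The usual analysis pays for both extremes, even though no entry lies in both regions. Reweighting the observations could avoid this. However, the right weights depend on $M$, and an estimate that is accurate on average can give very wrong weights on some entries.

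Logistic bandits face a similar difficulty. The `ECOLog` procedure of Faury et al. (2022), which builds on Jézéquel et al. (2020), makes an implicit update and evaluates the sensitivity of the link at the updated point. That point depends on the label, so their adaptive algorithm examines the updates for both possible labels. We bring these two devices to matrix completion.

## 3 MAIN RESULTS

Our estimator is `LAMP` (Look-Ahead Matrix Prediction). It has three components: **(1)** a positive definite matrix $W$ whose inverse stores the predictions, **(2)** a shrinking step, and **(3)** a scalar look-ahead step.

> **Algorithm 1: `LAMP`**
>
> **Input:** sample size $n$, offset $M_0\in\mathbb R^{d_1\times d_2}$, parameters $\omega\ge\sqrt{d/n}$ and $\gamma\ge\rho(\omega)$.
>
> Set $\nu=d/n$, $R=2\gamma\omega/\sqrt\nu$ and $W=I_d$. The symbol $X$ always denotes the current $W^{-1}$.
>
> For $t=1,\dots,n$:
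> 1. *(shrinking)* Let $T=\operatorname{tr}(DX)$ and $\sigma=\min\{\nu T,1/T\}$. Draw $\varepsilon$ uniformly from $\{\pm1\}^d$ and set $\xi=D^{1/2}\varepsilon$. Update $W\leftarrow W+\sigma\xi\xi^\top$.
> 2. *(prediction)* For all $i,j$, set $Z_t(i,j)=M_0(i,j)+RX_{ij'}$ and $A_t(i,j)=\operatorname{clip}Z_t(i,j)$.
> 3. *(learning)* Receive $(i,j,y)$. Let $m=\sqrt{X_{ii}X_{j'j'}}$ and $G=\texttt{LookAhead}(Z_t(i,j),y,m)$. Update
> $$W\leftarrow W+\tfrac{\sqrt\nu}{8}\,G\,(e_ie_{j'}^\top+e_{j'}e_i^\top).$$
>
> **Output:** $\hat M=\frac1n\sum_{t}A_t$.

> **Procedure 1: `LookAhead`$(z,y,m)$**
>
> Set $\eta=\gamma\omega m^2$ and
> $$g(u,y)=\frac{f(u)-y}{\sqrt{f(u)(1-f(u))+\omega^2m^2}}.$$
> Start from $[u_-,u_+]=[z-\gamma m,\,z+\gamma m]$. Bisect until $u_+-u_-\le\gamma m\omega^2$, maintaining
> $$u_-+\eta g(u_-,y)\le z\le u_++\eta g(u_+,y).$$
> **Output:** $G=\max\{g(u_-,y),\ (z-u_+)/\eta\}$.

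### 3.1 Statistical and Computational Efficiency

The rate for the nuclear-norm class is
$$\Gamma(s)=\inf_{w>0}\Big\{\rho(w)+\frac{\alpha\sqrt s}{w}\Big\}.$$

**Theorem 1 (Approximately Low Rank).** Let $r\ge2$ and $1\le n\le d_1d_2$. Under Assumption 1, in either design,
$$\Gamma(s)/57\ \le\ \mathcal R(\mathcal K_{\rm nuc})\ \le\ C\,\Gamma(s).$$

**Theorem 2 (Exactly Low Rank).** Let $r\le\min\{d_1,d_2\}$ and $n$ be positive integers. Under Assumption 1, in the i.i.d. design,
$$\rho(\sqrt s)/15\ \le\ \mathcal R(\mathcal K_{\rm rank})\ \le\ C\,\rho(\sqrt s).$$

The upper bounds are proved in Appendix C and the lower bounds in Appendix D. The formulas can be evaluated for the usual links.

**Corollary 1 (Explicit Rates).** Under the conditions of the respective theorems:

(a) For a differentiable link, $\mathcal R(\mathcal K_{\rm nuc})^2\le C\alpha\sqrt{\beta_\alpha s}$ and $\mathcal R(\mathcal K_{\rm rank})^2\le C\beta_\alpha s$.

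(b) For the logistic link and any $\alpha>0$,
$$\mathcal R(\mathcal K_{\rm nuc})\asymp\min\big\{\alpha,\ \log\big(1+(\alpha^2e^\alpha s)^{1/4}\big)\big\},\qquad \mathcal R(\mathcal K_{\rm rank})\asymp\min\big\{\alpha,\ \log\big(1+(e^\alpha s)^{1/2}\big)\big\}.$$

(c) For the standard probit link and $\alpha\ge1$,
$$\mathcal R(\mathcal K_{\rm nuc})\asymp\min\Big\{\alpha,\ \frac{\log(1+(\alpha^5e^{\alpha^2/2}s)^{1/4})}{\alpha}\Big\},\qquad \mathcal R(\mathcal K_{\rm rank})\asymp\min\Big\{\alpha,\ \frac{\log(1+(\alpha e^{\alpha^2/2}s)^{1/2})}{\alpha}\Big\}.$$

Part (a) improves the rate of Davenport et al. by the factor
$$L_\alpha\sqrt{\beta_\alpha}\ \ge\ \sup_{|u|\le\alpha}\big(f(u)(1-f(u))\big)^{-1/2},$$
and it does not need $n\ge d\log(d_1d_2)$. Parts (b) and (c) also identify the polynomial factors in $\alpha$. They cover the small-sample regime too, where the earlier lower bound saturates at a constant.

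**Proposition 1 (Computational Cost).** Given their parameters, the estimators attaining Theorems 1 and 2 read each observation at most once and store $O(d^2)$ numbers. They use $O(nd^2)$ arithmetic operations and $O(n\log(2n))$ evaluations of $f$.

### 3.2 Efficient Local Learning

Up to the bisection tolerance, `LookAhead` solves
$$G=g(z^+,y),\qquad z^+=z-\eta G.$$
Thus the residual is divided by its standard deviation, estimated at the look-ahead point $z^+$. The map $u\mapsto g(u,y)$ is nondecreasing for every nondecreasing link, which is why log-concavity is not needed.

The upper bounds in Theorems 1 and 2 both follow from the next statement.

**Proposition 2 (Error Bound).** Suppose that, given everything preceding step 3 of round $t$, the entry has a law $\Pi_t\le4/(d_1d_2)$ and its label is $\text{Bernoulli}(f(M_{ij}))$. Let $N=\|M-M_0\|_*/\sqrt{d_1d_2}$. Then
$$\Big(\frac1n\sum_{t=1}^n\mathbb E\|A_t-M\|_{\Pi_t}^2\Big)^{1/2}\le47\gamma+\frac{24N}{\omega}\sqrt{\frac dn}.$$

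The algorithm does not need to know $N$.

**Proof Sketch.** We embed $M-M_0$ in a positive definite matrix and track its log-determinant divergence from $X$. Write $z_\star=M_{ij}$ and $g_\star=g(z_\star,y)$. After rescaling, the learning step changes this divergence by at most
$$-(G-g_\star)(z^+-z_\star)\ -\ g_\star(z-z_\star)\ +\ \tfrac\eta2g_\star^2.$$
The middle term has mean zero. The last term involves the residual at the true entry, whose variance is at most one however wrong the current prediction is. This is the benefit of looking ahead. An explicit step would involve $g(z,y)^2$, whose mean can be as large as $1/(\omega m)^2$.

The first term measures progress. Both possible look-ahead points lie within $\gamma m$ of $z$. When the prediction error is much larger than this, they lie on the same side of $z_\star$. We can then replace them by one point that does not depend on the label, and take expectations. Finally, the shrinking step keeps a truncated version of $m^2$ bounded on average.

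*Remark (Origin of the Ingredients).* Positive semidefinite embeddings for online matrix prediction appear in Hazan et al. (2012). Christiano (2014) and Moridomi et al. (2018) use log-determinant potentials to avoid logarithmic factors. That proximal steps depend only on the noise at the optimum is known in stochastic optimization (Asi and Duchi, 2019). Unweighted residual updates for monotone links appear in Kakade et al. (2011).

For the logistic link and $\omega=0$, the function $g$ is proportional to the derivative of the exponential loss. This loss is familiar from boosting (Friedman et al., 2000) and interaction screening (Vuffray et al., 2016).

### 3.3 Localization

Theorem 1 uses a single run with $M_0=0$. For Theorem 2 we use a coarse estimate to reduce the problem, much as Faury et al. use a warm-up. If $M_0$ and $M$ have rank at most $r$, then $N\le\sqrt{2r}\,\|M-M_0\|$. With $\omega$ a large multiple of $\sqrt{rd/n}$, Proposition 2 becomes a contraction. We therefore restart `LAMP` on epochs of doubling length, truncating to rank $r$ between epochs. Juditsky et al. (2023) use restarts of this kind for sparse and low-rank recovery.

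## 4 REMOVING UNIFORM SAMPLING

**Practical Limitations.** Observed entries are rarely uniform. Following Cai and Zhou (2013), we now draw them i.i.d. from an unknown distribution $\Pi$, assume $M\in\mathcal K_{\max}$, and measure the error in $\|\cdot\|_\Pi$.

### 4.1 An Adaptive Approach

We now shrink only a coordinate that is about to be used. For an entry $(i,j)$, let $T_{ij}=\max\{X_{ii},X_{j'j'}\}$, attained at an index $k\in\{i,j'\}$. Take $M_0=0$. At the start of round $t$, define for all entries
$$Z_t(i,j)=\frac{RX_{ij'}}{1+\min\{\nu T_{ij}^2,1\}},\qquad A_t=\operatorname{clip}Z_t.$$
When $(i,j)$ arrives, perform step 1 with $T=T_{ij}$ and $\xi=e_k$, and then step 3. The cost per round remains $O(d^2)$.

### 4.2 Theoretical Guarantees

**Theorem 3.** With parameters chosen as for Theorem 1, this variant satisfies
$$\big(\mathbb E\|\hat M-M\|_\Pi^2\big)^{1/2}\le C\,\Gamma(s)$$
for every $\Pi$ and every $M\in\mathcal K_{\max}$. If $\Pi$ is uniform, $r\ge2$ and $n\le d_1d_2$, then $\mathcal R(\mathcal K_{\max})\ge\Gamma(s)/57$.

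**Scope.** Our guarantees hold in expectation, and we have not optimized the constants. Theorem 2 is proved for the i.i.d. design only. We do not determine whether maximum likelihood attains these rates.

---

# Supplementary Material

## ORGANIZATION OF THE APPENDIX

- Appendix A collects elementary facts.
- Appendix B proves Proposition 2.
- Appendix C derives the upper bounds.
- Appendix D proves the lower bounds.
- Appendix E evaluates the rates and the computational cost.

## A PRELIMINARIES

**Lemma 1 (Resolution).** For all $w>0$ and $u,v\in[-\alpha,\alpha]$,
$$|u-v|\le\rho(w)\Big(1+\frac{|\varphi(u)-\varphi(v)|}{w}\Big).\tag{1}$$
Consequently, for every $k>0$,
$$\rho(kw)\le(1+k)\rho(w),\qquad 2\alpha\le\rho(w)\Big(1+\frac{\pi}{2w}\Big),\qquad \tfrac12\rho(\sqrt s)\le\Gamma(s)\le2\alpha.\tag{2}$$

*Proof.* Take $\ell>\rho(w)$. The nondecreasing function $\varphi$ gains more than $w$ over every subinterval of length $\ell$. Hence $w\lfloor|u-v|/\ell\rfloor\le|\varphi(u)-\varphi(v)|$, and so $|u-v|\le\ell(1+|\varphi(u)-\varphi(v)|/w)$. Letting $\ell\downarrow\rho(w)$ gives (1).

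The first two claims in (2) follow, using $0\le\varphi\le\pi/2$ for the second. In the definition of $\Gamma$, if $w\ge\sqrt s$ then the first term is at least $\rho(\sqrt s)$. Otherwise the second term is at least $\alpha\ge\rho(\sqrt s)/2$. Letting $w\to\infty$ gives $\Gamma(s)\le2\alpha$. ∎

**Lemma 2 (Normalized Residual).** For $h>0$, $p\in[0,1]$ and $y\in\{0,1\}$, let
$$\psi(p,y)=\frac{p-y}{\sqrt{p(1-p)+h^2}}.$$

1. For fixed $y$, the function $\psi(\cdot,y)$ is nondecreasing, does not change sign, and is bounded by $1/h$ in absolute value.
2. If $y\sim\text{Bernoulli}(q)$, then $\mathbb E\psi(q,y)=0$ and $\mathbb E\psi(q,y)^2\le\min\{1,h^{-2}\}$.
3. If moreover $\Delta=|\arcsin\sqrt p-\arcsin\sqrt q|\ge h$, then $|\mathbb E\psi(p,y)|\ge\Delta/3$.

*Proof.* The derivative of $\psi(p,0)$ is $(p/2+h^2)/(p(1-p)+h^2)^{3/2}>0$, and $\psi(p,1)=-\psi(1-p,0)$. This gives monotonicity, and the rest of item 1 is immediate. For item 2, the mean is clearly zero and $\mathbb E\psi(q,y)^2=q(1-q)/(q(1-q)+h^2)$.

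For item 3, write $p=\sin^2a$ and $q=\sin^2b$ with $a,b\in[0,\pi/2]$. Let
$$S=\sin(a+b)=\sin a\cos b+\cos a\sin b,$$
so that $|p-q|=S\sin\Delta$. Either $\cos b\ge\cos a$ or $\sin b\ge\sin a$, so $S\ge\sin a\cos a=\sqrt{p(1-p)}$. Also $S\ge\sin\Delta\ge2\Delta/\pi\ge2h/\pi$. Therefore
$$|\mathbb E\psi(p,y)|=\frac{S\sin\Delta}{\sqrt{p(1-p)+h^2}}\ge\frac{2\Delta/\pi}{\sqrt{1+\pi^2/4}}\ge\frac\Delta3.\qquad∎$$

Procedure 1 uses $g(u,y)=\psi(f(u),y)$ with $h=\omega m$. Since $|\eta g|\le\gamma m$, its initial bracket is valid. Its output $G$ and the point $z^+=z-\eta G$ satisfy
$$g(u_-,y)\le G\le g(u_+,y),\qquad z-\gamma m\le u_-\le z^+\le u_+\le z+\gamma m.\tag{3}$$
No continuity of $f$ is needed for this.

**Lemma 3 (Embedding).** Let $N$ be as in Proposition 2 and let $\tau=N/R$. There is a matrix $X_\star\succeq I_d$ with
$$R(X_\star)_{ij'}=(M-M_0)_{ij},\qquad\operatorname{tr}X_\star=d(1+\tau),\qquad\operatorname{tr}(DX_\star)=2+2\tau.$$

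*Proof.* Take a singular value decomposition $M-M_0=U_0\Sigma V_0^\top$. Set $U=(d_1/d_2)^{1/4}U_0\Sigma^{1/2}$ and $V=(d_2/d_1)^{1/4}V_0\Sigma^{1/2}$. Then $UV^\top=M-M_0$, $\|U\|_F^2=d_1N$ and $\|V\|_F^2=d_2N$. Let $Q$ be $U$ stacked above $V$, and take $X_\star=I_d+QQ^\top/R$. ∎

## B PROOF OF PROPOSITION 2

Write $T_\star=2+2\tau$. For $W\succ0$, define
$$\Phi(W)=\operatorname{tr}(WX_\star)-\log\det(WX_\star)-d.$$
The matrix $WX_\star$ has positive eigenvalues, so $\Phi\ge0$. Since $X_\star\succeq I_d$, we also have $\Phi(I_d)\le\tau d$.

Fix a round. For the entry $(i,j)$ received in that round, let
$$z=Z_t(i,j),\qquad z_\star=M_{ij},\qquad \delta=\operatorname{clip}z-z_\star,\qquad g_\star=g(z_\star,y).$$
With $\mathbb E_y$ denoting expectation over the current label only, define
$$v=\min\{m^2,\omega^{-2}\},\qquad P=\frac{\mathbb E_y[(G-g_\star)(z^+-z_\star)]}{\gamma\omega}.$$
Finally, let $x=\sigma T=\min\{\nu T^2,1\}$. We use three lemmas, proved below.

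**Lemma 4 (Shrinking).** Given the past, the expected change of $\Phi$ in step 1 is at most $2\nu T_\star^2-x/8$.

**Lemma 5 (Learning).** Step 3 keeps $W$ positive definite. Its change of $\Phi$, averaged over the label, is at most $\frac\nu8(v/2-P)$.

**Lemma 6 (Progress).** We have $\delta^2\le\gamma^2\big(32(P+v/2)+48\big)$.

*Proof of Proposition 2.* After step 1, let $\bar a$ and $\bar b$ be the averages of the row and column diagonal entries of $X$. Shrinking decreases $X$ in the semidefinite order, so $\bar a+\bar b\le T$. The assumption on $\Pi_t$ gives
$$\mathbb E_{\Pi_t}m^2\le4\bar a\bar b\le T^2.$$
Since $\omega^2\ge\nu$, it follows that
$$\mathbb E_{\Pi_t}v\le\min\{T^2,1/\nu\}=x/\nu.\tag{4}$$
By Lemmas 4 and 5 and (4), the expected change of $\Phi$ over a whole round is at most
$$2\nu T_\star^2-\frac\nu8\,\mathbb E[P+v/2].$$
Sum over the rounds, and use $\Phi\ge0$, $\Phi(I_d)\le\tau d$ and $n\nu=d$. This yields
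$$\frac1n\sum_t\mathbb E[P_t+v_t/2]\le8\tau+64(1+\tau)^2.$$
Lemma 6 then gives
$$\frac1n\sum_t\mathbb E\delta_t^2\le\gamma^2\big(256\tau+2048(1+\tau)^2+48\big)\le47^2\gamma^2(1+\tau)^2.$$
To conclude, note that $\mathbb E\delta_t^2=\mathbb E\|A_t-M\|_{\Pi_t}^2$ and $\gamma\tau=N\sqrt\nu/(2\omega)$. ∎

### B.1 Proof of Lemma 4

Here $X$ is the matrix before shrinking. Let $H=D^{1/2}XD^{1/2}$ and $Y=\xi^\top X\xi/T=\varepsilon^\top H\varepsilon/\operatorname{tr}H$. Then $\mathbb EY=1$. Since $H\succeq0$,
$$\mathbb EY^2\le1+\frac{2\|H\|_F^2}{(\operatorname{tr}H)^2}\le3.$$
By the matrix determinant lemma, $\Phi$ changes by $\sigma\xi^\top X_\star\xi-\log(1+xY)$. The first term has mean $\sigma T_\star$. For the second, the Cauchy–Schwarz inequality and $x\le1$ give
$$\mathbb E\log(1+xY)\ge\mathbb E\frac{xY}{1+xY}\ge\frac{x(\mathbb EY)^2}{\mathbb E[Y(1+xY)]}\ge\frac x4.$$
Finally, $\sigma^2=x^2/T^2\le x\nu$. Hence $\sigma T_\star\le\sqrt{x\nu}\,T_\star\le x/8+2\nu T_\star^2$. ∎

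### B.2 Proof of Lemma 5

Here $X$ is the matrix after shrinking. Let $\theta=\sqrt\nu G/8$, $E=e_ie_{j'}^\top+e_{j'}e_i^\top$ and $b=X_{ij'}$. Note that $|b|\le m$.

The eigenvalues of $X^{1/2}EX^{1/2}$ are $b+m$, $b-m$ and zeros. By (3) and Lemma 2, $|G|\le1/(\omega m)$. Therefore
$$|\theta(b\pm m)|\le\frac{\sqrt\nu}{4\omega}\le\frac14,$$
and $W+\theta E\succ0$.

We use $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$. The change $\Delta\Phi$ satisfies
$$\Delta\Phi=2\theta(X_\star)_{ij'}-\sum_\pm\log\big(1+\theta(b\pm m)\big)\le-\frac{2\theta}{R}(z-z_\star)+4\theta^2m^2.$$
Substituting the values of $\theta$, $R$ and $\eta$, and then $z=z^+ +\eta G$, we get
$$\begin{aligned}\frac{8\gamma\omega}{\nu}\Delta\Phi&\le-G(z-z_\star)+\frac\eta2G^2\\&=-(G-g_\star)(z^+-z_\star)-g_\star(z-z_\star)+\frac\eta2g_\star^2-\frac\eta2(G-g_\star)^2.\end{aligned}$$
Drop the last term and average over the label. By Lemma 2, $\mathbb E_yg_\star=0$ and $\eta\,\mathbb E_yg_\star^2\le\gamma\omega v$. ∎

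### B.3 Proof of Lemma 6

*The bisection error.* If $z_\star\notin[u_-,u_+]$, then (3) and monotonicity give $(G-g_\star)(z^+-z_\star)\ge0$. Otherwise $|z^+-z_\star|\le\gamma m\omega^2$, and $|G-g_\star|\le1/(\omega m)$ by item 1 of Lemma 2. The product is thus always at least $-\gamma\omega$, so $P\ge-1$.

*Large errors.* Suppose $|\delta|\ge4\gamma\max\{1,m\}$. We treat $\delta>0$; the other case is symmetric. Then $z\ge\operatorname{clip}z=z_\star+\delta$.

Let $u_0=z_\star+\delta/2$. This point lies in $[-\alpha,\alpha]$ and does not depend on the label. For both labels, (3) gives $u_-\ge z-\gamma m\ge u_0$. Hence $G\ge g(u_0,y)\ge g_\star$ and $z^+-z_\star\ge\delta/2$. Since $\mathbb E_yg_\star=0$,
$$\gamma\omega P\ge\frac\delta2\,\mathbb E_y\,g(u_0,y).$$
By (1) and $\gamma\ge\rho(\omega)$, the increment $\Delta=\varphi(u_0)-\varphi(z_\star)$ satisfies
$$\Delta\ge\omega\Big(\frac{\delta}{2\gamma}-1\Big)\ge\frac{\omega\delta}{4\gamma}\ge\omega m.$$
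Item 3 of Lemma 2 gives $\mathbb E_yg(u_0,y)\ge\Delta/3\ge\omega\delta/(12\gamma)$. Therefore $\delta^2\le24\gamma^2P$.

*Small errors.* Otherwise $\delta^2\le16\gamma^2(1+m^2)$. By (1) we also have $|\delta|\le\gamma(1+\pi/(2\omega))$, which gives $\delta^2\le4\gamma^2(1+\omega^{-2})$. Hence $\delta^2\le16\gamma^2(1+v)$.

Since $P+1\ge0$, in both cases
$$\delta^2/\gamma^2\le32(P+1)+16(1+v)=32(P+v/2)+48.\qquad∎$$

## C UPPER BOUNDS

In the i.i.d. design $\Pi_t$ is uniform. By convexity, Proposition 2 then also bounds $(\mathbb E\|\hat M-M\|^2)^{1/2}$.

### C.1 Theorem 1

*I.i.d. design.* Choose $\omega$ such that $\rho(\omega)+\alpha\sqrt s/\omega\le2\Gamma(s)$.

If $\omega<\sqrt{d/n}$, then $\omega<\sqrt s$ and so $\alpha\le2\Gamma(s)$. In this case we output the zero matrix.

Otherwise we run `LAMP` with $M_0=0$ and $\gamma=\rho(\omega)$. Since $N\le\alpha\sqrt r$, Proposition 2 bounds the error by $94\Gamma(s)$.

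*Binomial design.* Condition on the number $n_o$ of observed entries, and first suppose $n_o\ge1$. Take these entries in uniformly random order. Process the first $n'=\lceil n_o/2\rceil$, with parameters chosen as above for $s'=rd/n'$.

Then $\Pi_t$ is uniform over the entries not yet processed. These are at least half of all entries, so Proposition 2 applies. With $\epsilon_t=\mathbb E\|A_t-M\|_{\Pi_t}^2$, it gives
$$\frac1{n'}\sum_t\epsilon_t\le94^2\,\Gamma(s')^2.$$

We modify the output by freezing processed entries. Let $\tilde A_t$ equal $A_t$ on entries not processed before round $t$. On the entry processed in round $u<t$, let it equal $A_u$. That frozen entry has expected squared error $\epsilon_u$, so
$$\mathbb E\|\tilde A_t-M\|^2\le\epsilon_t+\frac1{d_1d_2}\sum_{u<t}\epsilon_u.$$
Since $n'\le d_1d_2$, the average of the $\tilde A_t$ has mean squared error at most $2\cdot94^2\,\Gamma(s')^2$.

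It remains to average over $n_o$. The definition of $\Gamma$ gives
$$\Gamma(s')^2\le\max\{1,s'/s\}\,\Gamma(s)^2\le\Big(1+\frac{4n}{n_o+1}\Big)\Gamma(s)^2.$$
For a binomial variable with mean $n$, we have $\mathbb E[n/(n_o+1)]\le1$.

If $n_o=0$ we output zero. This event has probability at most $e^{-n}$. By (2) and $s\ge2/n$, we have $\alpha^2\le Cn\Gamma(s)^2$, so it contributes at most $C\Gamma(s)^2$. ∎

### C.2 Theorem 2

If $s>1/2$, then (2) gives $\alpha\le2\rho(\sqrt s)$, and the zero matrix suffices.

Otherwise let $K=\lfloor\log_2(n/d)\rfloor\ge1$ and $M^{(K+1)}=0$. For $k=K,K-1,\dots,1$, run `LAMP` on fresh observations with
$$n_k=\lfloor n/2^k\rfloor,\qquad M_0=M^{(k+1)},\qquad\omega_k=272\sqrt{rd/n_k},\qquad\gamma_k=\rho(\omega_k).$$
Let $M^{(k)}$ be a best rank-$r$ approximation of the output. The estimator is $M^{(1)}$. It uses at most $n$ observations.

Let $\mathcal E_k=(\mathbb E\|M^{(k)}-M\|^2)^{1/2}$. Since $M$ has rank at most $r$, truncation at most doubles the error. Also $N\le\sqrt{2r}\,\|M^{(k+1)}-M\|$. Apply Proposition 2 conditionally on $M^{(k+1)}$, and then Minkowski's inequality:
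$$\mathcal E_k\le94\gamma_k+\frac{48\sqrt2}{272}\,\mathcal E_{k+1}\le94\gamma_k+\frac14\mathcal E_{k+1}.$$
Since $n_k\ge n/2^{k+1}$, (2) gives $\gamma_k\le C2^{k/2}\rho(\sqrt s)$. Unrolling the recursion from $\mathcal E_{K+1}\le\alpha$,
$$\mathcal E_1\le C\rho(\sqrt s)\sum_{k\ge1}4^{-(k-1)}2^{k/2}+4^{-K}\alpha.$$
The series converges. Finally $4^{-K}\le4s^2$, and $s^2\alpha\le C\rho(\sqrt s)$ by (2) and $s\le1/2$. ∎

### C.3 Theorem 3

Let $N=\|M\|_{\max}$ and $\tau=N/R$. Factor $M=UV^\top$ so that every row of $U$ and of $V$ has squared norm at most $N$. Build $X_\star$ from $U$ and $V$ as in Lemma 3. Its diagonal entries are at most $1+\tau$, which is at most $T_\star=2+2\tau$. Also $\Phi(I_d)\le\tau d$.

The modified shrinking step changes $\Phi$ by
$$\sigma(X_\star)_{kk}-\log(1+x)\le\sigma T_\star-x/4\le2\nu T_\star^2-x/8,$$
where the last inequality is the one in Appendix B.1. So the conclusion of Lemma 4 holds for every entry.

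After this step $m\le T$. Hence $v\le x/\nu$ for every entry, which replaces (4). By the Sherman–Morrison formula, the step divides $X_{ij'}$ by $1+x$, so the new value of $RX_{ij'}$ is $Z_t(i,j)$.

Lemmas 5 and 6 do not involve the sampling distribution. The proof of Proposition 2 therefore applies with $\Pi_t=\Pi$ and $N\le\alpha\sqrt r$. We conclude as in the i.i.d. case of Appendix C.1. ∎

## D LOWER BOUNDS

We apply Assouad's method to block matrices. The blocks follow Davenport et al. (2014), but their two values are placed where the link resolves least. By symmetry assume $d_1\le d_2$, so that $d\le2d_2$.

**Lemma 7.** Let $B\le d_1$ be a positive integer. Let $u<v$ in $[-\alpha,\alpha]$ satisfy
$$\varphi(v)-\varphi(u)\le w_B:=\tfrac14\sqrt{Bd/n}.$$
There is a family $\mathcal M$ of matrices with entries in $\{u,v\}$, rank at most $B$, and max-norm at most $\alpha+(v-u)\sqrt B/2$, such that in either design
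$$\mathcal R(\mathcal M)\ge(v-u)/\sqrt8.$$

*Proof.* Split the rows into $B$ groups, each of size at most $2d_1/B$. A *cell* is the intersection of a group and a column. Let $\mathcal M$ consist of the matrices that are constant, equal to $u$ or $v$, on each cell. They have rank at most $B$.

Each such matrix is the constant $(u+v)/2$ plus $(v-u)/2$ times a sign matrix. The sign matrix is the product of the group-membership matrix, whose rows have norm one, and a $B\times d_2$ sign matrix, whose columns have norm $\sqrt B$. This gives the max-norm bound.

Consider two members of $\mathcal M$ that differ on one cell. The number $k$ of observations in that cell satisfies
$$\mathbb Ek\le\frac{2n}{Bd_2}\le\frac{4n}{Bd}.$$
Let $\Delta=\varphi(v)-\varphi(u)$. The two laws of a label in the cell have Hellinger affinity $\cos\Delta$. Given the design, the total variation distance between the two laws of the data is therefore at most
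$$\sqrt{1-\cos^{2k}\Delta}\le\sqrt k\,\Delta.$$
The design does not depend on $M$. So the unconditional distance is at most $\Delta\sqrt{\mathbb Ek}\le1/2$.

Put the uniform prior on $\mathcal M$. Fix an entry and condition on the values of all other cells. Let $\mathbb P_u$ and $\mathbb P_v$ be the two remaining laws of the data. For any estimate $\hat z$ of the entry,
$$\tfrac12\mathbb E_u(\hat z-u)^2+\tfrac12\mathbb E_v(\hat z-v)^2\ge\frac{(v-u)^2}{4}\big(1-\mathrm{TV}(\mathbb P_u,\mathbb P_v)\big)\ge\frac{(v-u)^2}8.$$
Averaging over the other cells and over the entries proves the claim. ∎

### D.1 Theorem 2

Take $B=r$, so that $w_B=\sqrt s/4$ and $\mathcal M\subset\mathcal K_{\rm rank}$. Taking the supremum over $u,v$ and using (2),
$$\mathcal R(\mathcal K_{\rm rank})\ge\frac{\rho(\sqrt s/4)}{\sqrt8}\ge\frac{\rho(\sqrt s)}{5\sqrt8}\ge\frac{\rho(\sqrt s)}{15}.\qquad∎$$

### D.2 Theorems 1 and 3

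Write $\Gamma=\Gamma(s)$, which lies in $(0,2\alpha]$ by (2). Let $w_0=2\alpha\sqrt s/\Gamma$. The definition of $\Gamma$ gives $\Gamma\le\rho(w_0)+\Gamma/2$, so $\rho(w_0)\ge\Gamma/2$. Set
$$B=\min\big\{d_1,\ \lfloor4\alpha^2r/\Gamma^2\rfloor\big\}\ge1.$$

- If $B<d_1$, then $B\ge\alpha^2r/\Gamma^2$ and $w_B\ge w_0/8$. By (2), $\rho(w_B)\ge\rho(w_0)/9\ge\Gamma/18$.
- If $B=d_1$, then $w_B\ge1/4$ because $n\le d_1d_2$. By (2), $\rho(w_B)\ge2\alpha/(1+2\pi)\ge\Gamma/8$.

In both cases some pair $u<v$ has $\varphi(v)-\varphi(u)\le w_B$ and $v-u\ge\Gamma/20$. Since $\varphi$ is monotone, we may move $v$ toward $u$ until $v-u=\Gamma/20$.

The matrices of Lemma 7 then have max-norm at most $\alpha+\alpha\sqrt r/20$. This is at most $\alpha\sqrt r$ because $r\ge2$. Thus $\mathcal M\subset\mathcal K_{\max}\subset\mathcal K_{\rm nuc}$, and both minimax errors are at least $\Gamma/(20\sqrt8)\ge\Gamma/57$. ∎

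## E EXPLICIT RATES AND COMPUTATIONAL COST

### E.1 Proof of Corollary 1

For (a), we have
$$\varphi'=\frac{f'}{2\sqrt{f(1-f)}}\ge\frac1{2\sqrt{\beta_\alpha}},$$
so $\rho(w)\le2\sqrt{\beta_\alpha}\,w$. This gives $\Gamma(s)^2\le8\alpha\sqrt{\beta_\alpha s}$ and $\rho(\sqrt s)^2\le4\beta_\alpha s$.

For (b) and (c), suppose that $\varphi'$ is even and that, for some $a,b>0$,
$$c\,a\,e^{cbx}\le\varphi'(\alpha-x)\le C\,a\,e^{Cbx}\qquad(0\le x\le\alpha).\tag{5}$$
For $\ell\le\alpha$, the function $\varphi$ gains at most $(a/b)(e^{Cb\ell}-1)$ over $[\alpha-\ell,\alpha]$. Conversely, an interval of length $\ell$ has a subinterval of length $\ell/2$ on one side of zero. Over that subinterval $\varphi$ gains at least $(a/b)(e^{cb\ell/2}-1)$. Hence
$$\rho(w)\asymp\min\big\{\alpha,\ b^{-1}\log(1+bw/a)\big\}.\tag{6}$$

Let $\zeta=b^2\alpha\sqrt s/a$. Substituting $x=bw/a$ in the definition of $\Gamma$,
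$$\Gamma(s)\asymp\min\Big\{\alpha,\ b^{-1}\inf_{x>0}\big[\log(1+x)+\zeta/x\big]\Big\}\asymp\min\big\{\alpha,\ b^{-1}\log(1+\sqrt\zeta)\big\}.\tag{7}$$
For the last step, the infimum is at least $\log(1+\sqrt\zeta)$, as one sees by separating $x\ge\sqrt\zeta$ from $x<\sqrt\zeta$. The choice $x=\max\{\sqrt\zeta,\zeta\}$ gives the matching upper bound.

*Logistic link.* Here $\varphi'(u)=1/(4\cosh(u/2))\asymp e^{-|u|/2}$. So (5) holds with $a=e^{-\alpha/2}$ and $b=1$.

*Probit link.* The standard Gaussian tail at $u\ge0$ is $\asymp e^{-u^2/2}/(1+u)$. Hence $\varphi'(u)\asymp\sqrt{1+|u|}\,e^{-u^2/4}$. For $\alpha\ge1$ and $0\le x\le\alpha$,
$$\frac{\alpha x}4\le\frac{\alpha^2-(\alpha-x)^2}{4}\le\frac{\alpha x}2,\qquad \frac{e^{-\alpha x/4}}4\le\frac1{1+x}\le\frac{1+\alpha-x}{1+\alpha}\le1.$$
So (5) holds with $a=\sqrt\alpha\,e^{-\alpha^2/4}$ and $b=\alpha$.

Substituting these values in (6) and (7), and applying Theorems 1 and 2, proves (b) and (c). ∎

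### E.2 Proof of Proposition 1

A round makes one rank-one and one rank-two update of $W$. The Woodbury formula maintains $X$ in $O(d^2)$ operations. Forming $A_t$, freezing entries if needed, and updating the running average also cost $O(d^2)$.

The bisection starts at width $2\gamma m$ and stops at width $\gamma m\omega^2$. Since $\omega^2\ge d/n$, it uses $O(\log(2n))$ evaluations of $f$. This is $O(d^2)$ further work per round unless $n$ is exponential in $d^2$; we count each bisection step together with its evaluation of $f$.

For Theorem 2, each epoch ends with a singular value decomposition, at the usual cost of $O(d^3)$. Every epoch has $n_k\ge d$ rounds, so the total remains $O(nd^2)$. ∎
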